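# Sharp error bounds for Gram tensor train rounding (and why the $\sqrt u$ guarantee does not extend to it)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mary has shown that computing a low-rank approximation of a matrix from its Gram matrix in precision $u$ adds a relative error of order at most $\sqrt u$, however small the retained singular values are. We show that this guarantee does not extend to one of its motivating applications, the rounding of tensor trains from their left and right Gram matrices, and we determine what replaces it. Consider a well-scaled train of order $d$ and ranks at most $r$. Suppose that each step of the Gram recurrences commits an error of norm at most $\eta$, that the other steps are exact, and that the computed singular values that are retained are at least $\sigma$. We prove that the error exceeds the tolerance by at most $5\sqrt r\,\Psi_d$, where $\Psi_d=\sigma((1+\eta/\sigma^2)^d-1)^{1/2}$. For $r\ge5$ and small $\sigma$ and $\eta$, we construct trains on which the error is at least $\frac14\sqrt r\,\Psi_d$ for arbitrarily small tolerances. The exponential growth also occurs in IEEE arithmetic. With the Gram recurrences in double precision and the other steps exact, an explicit train of rank three and order 20, rounded with tolerance $10^{-8}$, incurs a relative error above $10^3$. For the simultaneous variant of the algorithm, exponential growth persists when every step is rounded, provided that the backward errors of the small factorizations are well below $\sigma^2$ and $d$ is not too large.

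**Key words.** tensor train, Gram matrix, low-rank approximation, rounding error analysis, lower bound, oblique projector

**AMS subject classifications.** 65F55, 65G50, 15A69

## 1. Introduction

Let $X$ be a tensor of order $d\ge2$ in the tensor train (TT) format [11],
$$X(i_1,\dots,i_d)=T_1(i_1)\cdots T_d(i_d),\qquad T_j(i)\in\mathbb R^{r_{j-1}\times r_j},\quad r_0=r_d=1,\quad r_j\le r.$$
The matrices $T_j(i)$ are the slices of the core $T_j$. We write $X=T_1\cdots T_d$, where juxtaposition contracts the shared rank index and leaves the mode indices free. The interfaces $X_{\le j}=T_1\cdots T_j$ and $X_{>j}=T_{j+1}\cdots T_d$ are viewed as matrices with $r_j$ columns and $r_j$ rows, respectively. Their Gram matrices are obtained by iterating the maps
$$\mathcal L_j(G)=\sum_iT_j(i)^TG\,T_j(i),\qquad \mathcal R_j(H)=\sum_iT_j(i)H\,T_j(i)^T.$$

Algorithm 1.1 uses these Gram matrices to reduce the ranks of $X$. It is the method of Al Daas, Ballard, and Manning [1], in its simultaneous and sequential variants, written in terms of projectors. Its cost is dominated by matrix products, which makes it attractive on parallel computers; see [6] for a recent application.

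---

**Algorithm 1.1** Gram TT rounding.

**Input:** cores $T_1,\dots,T_d$ and an absolute tolerance $\varepsilon>0$.
**Output:** a train $\widehat X$ with reduced ranks.

1. Set $H_d=1$ and compute $H_j=\mathcal R_{j+1}(H_{j+1})$ for $j=d-1,\dots,1$.
2. Set $\delta=\varepsilon/\sqrt{d-1}$ and $G_0=W_0=1$. For $j=1,\dots,d-1$, perform steps 3–6.
3. Compute $G_j=\mathcal L_j(G_{j-1})$ (simultaneous variant) or $G_j=\mathcal L_j(W_{j-1}^TW_{j-1})$ (sequential variant).
4. Factorize $G_j=L_j^TL_j$ and $H_j=R_jR_j^T$ by eigenvalue decomposition (EVD).
5. Compute the truncated SVD $\bar U_j\bar\Sigma_j\bar V_j^T$ of $L_jR_j$ of smallest rank whose Frobenius error $\tau_j$ is at most $\delta$.
6. Set $W_j=\bar U_j^TL_j$, $F_j=R_j\bar V_j$, and $P_j=F_j\bar\Sigma_j^{-1}W_j$.
7. Return $\widehat X=T_1P_1T_2\cdots P_{d-1}T_d$, absorbing the factors of each $P_j$ into the adjacent cores.

---

When the Gram matrices are nonsingular, the same projector can be applied in the form used in [1],
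$$P_j=A_jB_j,\qquad A_j=L_j^{-1}\bar U_j\bar\Sigma_j^{1/2},\qquad B_j=\bar\Sigma_j^{1/2}\bar V_j^TR_j^{-1}.\tag{1.1}$$

In exact arithmetic the error is at most $\varepsilon$ [7, 11]. In precision $u$, the usual rule of thumb is that tolerances down to about $\sqrt u$ can be met. Mary [10, Thm. 3.1] justified this rule for the one-sided method, which approximates a matrix $A$ using the leading eigenvectors of $A^TA$. He bounded the effect of rounding errors by a multiple of $\min(\kappa u,\sqrt u)\|A\|$, where $\kappa$ is the condition number of the truncated matrix. Asking the one-sided method for too much accuracy is therefore harmless. Mary proposed this result as an explanation of the success of Gram methods for tensors.

It is natural to try to turn this explanation into a theorem about Algorithm 1.1, with constants polynomial in the dimensions. Subsequent analyses concern other algorithms. Carson, Ma, and Shao [4] study the thin SVD of one matrix from a higher precision Gram matrix, and Baboulin, Kaya, Mary, and Robeyns [2] develop a stable rounding algorithm for tree tensor networks. There is also a connection with model reduction, since step 6 is the square root formula of balanced truncation [12]. Approximate Gramians are known to void the stability guarantee of that method [8], and perturbation bounds for it are given in [13]. We know of no published result that determines the worst-case error of Algorithm 1.1.

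We show that the hoped-for theorem is false. Suppose that the train is well scaled and that the only errors are those of the Gram recurrences, of size $\eta$ per step. Let $\sigma$ be a lower bound on the computed singular values that are retained. Then the worst-case effect of these errors is governed by
$$\Psi_d(\sigma)=\sigma\sqrt{\rho^d-1}=\Big(\eta\sum_{l=0}^{d-1}\rho^l\Big)^{1/2},\qquad \rho=1+\frac{\eta}{\sigma^2}.\tag{1.2}$$
The value $\Psi_1=\sqrt\eta$ is Mary's ceiling, and $d=1$ is the only case in which (1.2) does not depend on $\sigma$. Already $\Psi_2$ is of order $\max(\eta/\sigma,\sqrt\eta)$, and each further core multiplies the bound by at least $\sqrt\rho$. For $r\ge5$ and small $\sigma$ and $\eta$, our lower and upper bounds differ by a factor of 20. The examples have interfaces of norm at most 2 and $\|X\|\ge1$, so the growth is unrelated to the ill-conditioning of TT representations studied in [3].

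Section 2 describes the error model. Section 3 proves the two bounds, which are collected in Theorem 3.2. Section 4 obtains exponential growth in actual floating-point arithmetic, and Section 5 concludes. For any array, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_2$ is the spectral norm of a matrix.

## 2. Technical preliminaries and the one-sided bound

### 2.1. Assumptions

From now on $G_j$ and $H_j$ denote the computed matrices. For $\eta>0$, we call an execution of either variant an *$\eta$-run* if the following hold.

- The matrices $G_j$ and $H_j$ are symmetric positive semidefinite, and each assignment in steps 1 and 3 holds up to an error of spectral norm at most $\eta$.
- Steps 4–7 are exact.
- The train is well scaled: for $1\le j<d$,
$$\|G_j\|_2\le1,\qquad\|H_j\|_2\le1,\qquad\|X_{\le j}\|_2\le2.\tag{2.1}$$

This is the normwise model of [10, sect. 2.1], applied to each step of the recurrences. For cores of bounded norm, $\eta$ is $u$ times a factor depending on the dimensions. The backward errors of the EVDs, and any correction of negative eigenvalues, are counted in $\eta$. Condition (2.1) means that errors are measured relative to the size of the interfaces.

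### 2.2. Growth of products of projectors

Consider an $\eta$-run in which all retained singular values are at least $\sigma>0$, and set $R_d=F_d=P_d=1$. Since $W_{j-1}^TW_{j-1}\preceq G_{j-1}$ and $\mathcal L_j$ preserves the semidefinite order, both variants satisfy
$$\mathcal L_j(W_{j-1}^TW_{j-1})\preceq G_j+\eta I,\qquad \mathcal R_{j+1}(H_{j+1})\preceq H_j+\eta I$$
for $1\le j<d$. Taking traces gives, for all $Z$ with $r_j$ rows and all $E$ with $r_j$ columns,
$$\|W_{j-1}T_jZ\|^2\le\|L_jZ\|^2+\eta\|Z\|^2,\tag{2.2}$$
$$\|ET_{j+1}R_{j+1}\|^2\le\|ER_j\|^2+\eta\|E\|^2.\tag{2.3}$$

By step 6 and (2.1),
$$L_jP_j=\bar U_jW_j=\bar U_j\bar U_j^TL_j,\qquad P_jR_j=F_j\bar V_j^T,\qquad\|W_j\|_2,\|F_j\|_2\le1.\tag{2.4}$$
In particular $\|P_jZ\|\le\|W_jZ\|/\sigma$ and $\|EP_j\|\le\|EF_j\|/\sigma$. Applying (2.2) to $P_jZ$ and (2.3) to $EP_j$ therefore yields
$$\|W_{j-1}T_jP_jZ\|^2\le\rho\|W_jZ\|^2,\qquad\|EP_jT_{j+1}F_{j+1}\|^2\le\rho\|EF_j\|^2.$$
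Let $C_{j,l}=P_jT_{j+1}P_{j+1}\cdots T_lP_l$, so that $C_{j,j}=P_j$ and $\widehat X=T_1C_{1,d}$. We iterate the last two inequalities and use $\|W_l\|^2,\|F_j\|^2\le r$. For $1\le j\le l<d$, this gives
$$\|T_1C_{1,l}\|^2\le r\rho^l,\qquad\|C_{j,l}\|^2\le r\sigma^{-2}\rho^{l-j},\qquad\|C_{j,d}\|^2\le r\rho^{d-j}.\tag{2.5}$$

### 2.3. One Gram matrix

For comparison, let $A$ have $r$ columns and let $G\succeq0$ satisfy $\|G-A^TA\|_2\le\eta$. Let $\Pi$ project onto leading eigenvectors of $G$, and let $\tau^2$ be the sum of the other eigenvalues. Then
$$\|A-A\Pi\|^2=\operatorname{tr}\big((I-\Pi)A^TA\big)\le\tau^2+r\eta,$$
so the error is at most $\tau+\sqrt r\,\Psi_1$. This is a form of the $\sqrt u$ bound of [10], and it relies on $\Pi$ being an orthogonal projector. The $P_j$ are oblique and can have norm $1/\sigma$. We show next that the growth allowed by (2.5) does occur.

## 3. A sharp error analysis

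### 3.1. Lower bound

Assume that
$$r\ge5,\qquad r\sigma^2\le1,\qquad rd\eta\le1,\qquad0<\delta<\sigma,\tag{3.1}$$
and fix $0<\zeta<\eta$.

**The building block.** For $s\in\{0,\sigma\}$, take unit vectors $a,b\in\mathbb R^2$ with $a^Tb=s$, and put
$$S(1)=I,\qquad S(2)=\sqrt\zeta\,ab^T.$$
Let $\mathcal B_s$ be the train whose first, interior, and last cores have slices $a^TS(i)$, $S(i)$, and $S(i)b$. An entry of $\mathcal B_s$ with $w$ indices equal to 2 has the value
$$s\quad(w=0),\qquad\sqrt\zeta\quad(w=1),\qquad\zeta^{w/2}s^{w-1}\quad(w\ge2).\tag{3.2}$$
For $1<j<d$ we have
$$\mathcal L_1(1)=\mathcal L_j(aa^T)=aa^T+\zeta bb^T,\qquad\mathcal R_d(1)=\mathcal R_j(bb^T)=bb^T+\zeta aa^T.$$
Errors of norm $\zeta$ therefore suffice to produce $G_j=aa^T$ and $H_j=bb^T$ for $1\le j<d$. The singular values of $L_jR_j$ are then $s$ and $0$.

Suppose that $s=\sigma$ and that this singular value is retained. Then $W_j^TW_j=aa^T$, so the same Gram matrices are admissible in the sequential variant, and $P_j=ba^T/\sigma$. The output has entries
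$$\sigma^{1-d}\prod_{j=1}^d a^TS(i_j)b=\zeta^{w/2}\sigma^{1-w}.$$
Compared with (3.2), the exponent of $\sigma$ has changed sign for $w\ge2$. Since $\sigma^2\le1/5$, the squared error is
$$\sum_{w=2}^d\binom dw\zeta^w\sigma^{2-2w}(1-\sigma^{2w-2})^2\ge\frac{16}{25}\,\sigma^2\sum_{w=2}^d\binom dw\Big(\frac\zeta{\sigma^2}\Big)^w.\tag{3.3}$$

If $s=0$, nothing is retained and the output is zero. (In the sequential variant we then take $G_j=0$ for $j\ge2$, with no error.) The squared error is $d\zeta$, which supplies the term $w=1$ missing from (3.3).

**The full train.** Let $m=\lfloor(r-1)/4\rfloor\ge r/8$. Let $X$ be the direct sum of $m$ copies of $\mathcal B_\sigma$, $m$ copies of $\mathcal B_0$, and the train whose cores all consist of the single slice $1$. By this we mean that each summand has its own rank indices and its own mode indices, and that its slices are padded with zeros. The ranks are $4m+1\le r$.

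The summands have disjoint supports, so (3.1) and (3.2) give
$$1\le\|X\|^2\le1+m\sigma^2+2m\big((1+\zeta)^d-1\big)\le1+m\sigma^2+4md\eta\le9/4.$$
Each map in the two recurrences sends $I$ to a matrix of spectral norm at most $1+\zeta$. All interfaces thus have spectral norm at most $(1+\zeta)^{d/2}<2$.

The recurrences act blockwise, so the Gram matrices chosen above define a $\zeta$-run of either variant. Because $0<\delta<\sigma$, step 5 retains exactly the singular value $1$ and the $m$ copies of $\sigma$. Adding the errors of the blocks, we find
$$\|X-\widehat X\|\ge\frac45\sqrt{\frac r8}\;\sigma\sqrt{(1+\zeta/\sigma^2)^d-1}.$$
For $\zeta$ close enough to $\eta$, this is strictly larger than $\frac14\sqrt r\,\Psi_d(\sigma)$.

**Positive definite Gram matrices.** For $1\le j<d$, replace $G_j$ by $(1-\mu)G_j+\mu I$, and likewise for $H_j$, with $\mu>0$ small. This preserves (2.1). It increases both matrices in the semidefinite order, so no singular value of $L_jR_j$ decreases.

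The new singular values tend to the old ones as $\mu\to0$, so the selected ranks are unchanged for small $\mu$. The matrices $P_j$ and $W_j^TW_j$ do not depend on the choice of factors in step 4. They are continuous at $\mu=0$, because a gap separates the retained singular values from the others. For small $\mu$ we therefore have an $\eta$-run whose error still exceeds $\frac14\sqrt r\,\Psi_d(\sigma)$, and to which (1.1) applies.

### 3.2. Upper bound

We return to an arbitrary $\eta$-run whose retained singular values are at least $\sigma$. Comparing each $H_j$ with the exact Gram matrix would count the same rounding error at many bonds and lose a factor depending on $d$. The following splitting avoids this.

**Lemma 3.1.** *There are arrays $Y_j$ and $D_j$, $1\le j<d$, of the same shape as $X_{>j}$, such that, with $Y_d=1$,*
$$T_{j+1}Y_{j+1}=Y_j+D_j\tag{3.4}$$
*and*
$$\Big\|EY_j+\sum_{l=j}^{d-1}E_lD_l\Big\|^2\le\|ER_j\|^2+\eta\sum_{l=j}^{d-1}\|E_l\|^2\tag{3.5}$$
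*for every matrix $E$ with $r_j$ columns and all arrays $E_l$ of the same shape as $ET_{j+1}\cdots T_l$.*

*Proof.* We use downward induction on $j$. For $j=d$, (3.5) is trivial. For $j<d$, let $M=H_j+\eta I$ and define
$$Y_j=H_jM^{-1}T_{j+1}Y_{j+1},\qquad D_j=\eta M^{-1}T_{j+1}Y_{j+1}.$$
Then (3.4) holds, and $EY_j+E_jD_j=(E'T_{j+1})Y_{j+1}$ with $E'=(EH_j+\eta E_j)M^{-1}$. By the induction hypothesis and (2.3), the left side of (3.5) is at most $\|E'M^{1/2}\|^2+\eta\sum_{l>j}\|E_l\|^2$. Now
$$E'M^{1/2}=\begin{bmatrix}ER_j&\sqrt\eta\,E_j\end{bmatrix}\left(\begin{bmatrix}R_j^T\\ \sqrt\eta\,I\end{bmatrix}M^{-1/2}\right),$$
and the second factor has orthonormal columns. Hence $\|E'M^{1/2}\|^2\le\|ER_j\|^2+\eta\|E_j\|^2$. ∎

Define $Z_d=0$ and
$$Z_j=(I-P_j)Y_j+P_jT_{j+1}Z_{j+1},\qquad j=d-1,\dots,1.\tag{3.6}$$
Induction with (3.4) shows that
$$Z_j=Y_j+\sum_{l=j}^{d-1}C_{j,l}D_l-C_{j,d},\qquad X=T_1Y_1+\sum_{l=1}^{d-1}X_{\le l}D_l.\tag{3.7}$$
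Consequently
$$X-\widehat X=T_1Z_1+\sum_{l=1}^{d-1}(X_{\le l}-T_1C_{1,l})D_l.\tag{3.8}$$

We begin with the sum in (3.8). By (2.1) and (2.5), $\|X_{\le l}-T_1C_{1,l}\|\le3\sqrt{r\rho^l}$. Applying (3.5) with $j=1$ and $E=0$, we see that the sum has norm at most
$$\Big(9r\eta\sum_{l=1}^{d-1}\rho^l\Big)^{1/2}\le3\sqrt r\,\Psi_d(\sigma).\tag{3.9}$$

For the first term of (3.8) we need a rough bound on $Z_j$. By (3.5) with $E=I$ and by (2.5),
$$\Big\|Y_j+\sum_{l=j}^{d-1}C_{j,l}D_l\Big\|^2\le r+\frac{r\eta}{\sigma^2}\sum_{l=j}^{d-1}\rho^{l-j}=r\rho^{d-j}.$$
Together with (3.7) and the last bound in (2.5), this gives $\|Z_j\|^2\le4r\rho^{d-j}$.

Next, (2.4) and (3.6) give
$$L_jZ_j=(I-\bar U_j\bar U_j^T)L_jY_j+\bar U_jW_jT_{j+1}Z_{j+1}.$$
The two terms are orthogonal. By (3.5) with all $E_l=0$, the first has norm at most $\|(I-\bar U_j\bar U_j^T)L_jR_j\|=\tau_j$. Inequality (2.2) now becomes
$$\|W_{j-1}T_jZ_j\|^2\le\tau_j^2+\|W_jT_{j+1}Z_{j+1}\|^2+4r\eta\rho^{d-j}.$$
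Summing over $j$, with $W_0=1$ and $Z_d=0$, we obtain
$$\|T_1Z_1\|^2\le\sum_{j=1}^{d-1}\tau_j^2+4r\Psi_d(\sigma)^2\le\varepsilon^2+4r\Psi_d(\sigma)^2.$$
With (3.8) and (3.9), this proves that $\|X-\widehat X\|\le\varepsilon+5\sqrt r\,\Psi_d(\sigma)$.

### 3.3. Summary and discussion

Subsections 3.1 and 3.2 prove the following result.

**Theorem 3.2.** *Let $d\ge2$ and $\eta,\sigma>0$, and consider either variant of Algorithm 1.1.*

*(a) Every $\eta$-run on a train of ranks at most $r$ whose retained singular values are at least $\sigma$ satisfies*
$$\|X-\widehat X\|\le\varepsilon+5\sqrt r\,\sigma\sqrt{(1+\eta/\sigma^2)^d-1}.$$

*(b) Suppose that $r\ge5$, $r\sigma^2\le1$, $rd\eta\le1$, and $0<\varepsilon<\sigma\sqrt{d-1}$. Then there is such a run with*
$$\|X-\widehat X\|\ge\tfrac14\sqrt r\,\sigma\sqrt{(1+\eta/\sigma^2)^d-1}.$$
*In this run $1\le\|X\|\le3/2$, all interfaces have spectral norm at most $2$, and all computed Gram matrices are positive definite.*

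Since $\varepsilon$ may be arbitrarily small in (b), the second term in (a) is optimal up to a factor of 20, in $d$, $r$, $\sigma$, and $\eta$ simultaneously. The theorem also tells us which tolerances are safe.

**Corollary 3.3.** *Let $\varepsilon_*=d\sqrt{\eta/\log d}$, and consider either variant.*

*(a) If $\varepsilon\ge\sqrt r\,\varepsilon_*$, every $\eta$-run on a train of ranks at most $r$ satisfies $\|X-\widehat X\|\le6\varepsilon$.*

*(b) Fix $t>1$, and let $\varepsilon=\varepsilon_*/t$ and $5d\eta\le1$. As $d\to\infty$, there are $\eta$-runs on trains of rank $5$ with $\|X-\widehat X\|\ge d^{(t^2-1)/2-o(1)}\varepsilon$.*

*Proof.* The rank in step 5 is minimal, so every retained singular value exceeds $\sigma=\delta/\sqrt r$. Under the hypothesis of (a), $d\eta/\sigma^2\le\log d$, and so $\rho^d\le d$. Thus $r\Psi_d(\sigma)^2\le\delta^2(d-1)=\varepsilon^2$, and Theorem 3.2(a) applies.

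In (b) we have $5\delta^2<1$ for $d\ge4$. Theorem 3.2(b), with $r=5$ and $\sigma$ slightly larger than $\delta$, gives an error of at least
$$\tfrac12\Psi_d(\delta)=\frac{\varepsilon}{2\sqrt{d-1}}\left(\Big(1+\frac{t^2(d-1)\log d}{d^2}\Big)^d-1\right)^{1/2}=d^{(t^2-1)/2-o(1)}\varepsilon.\qquad∎$$

For bounded ranks, the smallest tolerance that is met up to a factor independent of $d$ is therefore of order $d\sqrt{\eta/\log d}$. Above this level, Corollary 3.3(a) confirms the explanation proposed in [10]. Below it, the worst-case error of the one-sided method levels off, whereas that of Algorithm 1.1 grows without bound as the tolerance decreases.

## 4. Exponential growth in floating-point arithmetic

In Subsection 3.1 we chose the errors ourselves. We now give an example in which rounding to nearest produces them, through the absorption of small terms as in Läuchli's matrix [9]. We assume binary arithmetic with unit roundoff $u$ and no underflow or overflow. The sums in $\mathcal L_j$ and $\mathcal R_j$ are accumulated in increasing order of $i$.

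### 4.1. The train and its Gram matrices

Let $h$ and $\theta$ be powers of two, let $N\ge1$ be an integer, and assume that
$$32u\le\sigma:=h^2\le2^{-12},\qquad\frac u{32}<\theta^2\le\frac u8,\qquad dNu\le1,\qquad\frac\sigma8\le\delta\le\frac{3\sigma}4.\tag{4.1}$$
Define
$$L=\begin{bmatrix}1&0&0\\0&1&1+h\\0&\frac{1-h}4&\frac14\end{bmatrix},\quad R=\begin{bmatrix}1&0&0\\0&1&-\frac{1+h}4\\0&h-1&\frac14\end{bmatrix},\quad y=\begin{bmatrix}0\\1\\1\end{bmatrix},\quad z=\begin{bmatrix}0\\1\\-1\end{bmatrix}.$$
Direct multiplication gives
$$LR=\Sigma:=\operatorname{diag}(1,\sigma,\sigma/16),\qquad z^Ty=0,\qquad z^TRe_2=2-h,\qquad e_2^TLy=2+h.\tag{4.2}$$

The slices of the train are, in order:

- for $T_1$, the three rows of $L$, then $N$ copies of $\theta z^T$;
- for $T_j$ with $1<j<d$, the identity, then $N$ copies of $\theta yz^T$;
- for $T_d$, the three columns of $R$, then $N$ copies of $\theta y$.

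All entries are floating-point numbers. We call the slices containing $\theta$ *small*.

Let $G=L^TL$ and $H=RR^T$. Both are block diagonal with leading entry $1$, and their trailing $2\times2$ blocks are
$$\begin{bmatrix}1+\frac{(1-h)^2}{16}&\frac{17+15h}{16}\\ \frac{17+15h}{16}&(1+h)^2+\frac1{16}\end{bmatrix},\qquad\begin{bmatrix}1+\frac{(1+h)^2}{16}&-\frac{17-15h}{16}\\ -\frac{17-15h}{16}&(1-h)^2+\frac1{16}\end{bmatrix}.$$
Since $h\le1/64$, these entries have moduli in $(1,1.1)$. Hence $\|G\|_2,\|H\|_2\le2.2$ and $y^TGy,\,z^THz\le4.4$.

Because $z^Ty=0$, every entry of $X$ involving two or more small slices vanishes. The entries involving none form $\Sigma$. Those involving exactly one have sum of squares at most $4.4^2dN\theta^2\le2.5\,dNu$. Thus $1\le\|X\|\le2$, and $X$ is within $(2\sigma^2+3dNu)^{1/2}$ of a tensor of rank one.

The exact Gram matrix of $X_{\le j}$ is $G+N\theta^2(1+(j-1)y^TGy)zz^T$, whose spectral norm is at most $2.2+8.8\,dN\theta^2<4$. The same bound holds on the right, so all interfaces have spectral norm at most 2.

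Now run the simultaneous variant. Every product and partial sum in $L^TL$ and $RR^T$ is an integer multiple of $\sigma/16\ge2u$ with modulus below 2, so it is computed exactly. The identity slices cause no error either.

A small slice affects only the trailing block. Its computed contribution to each entry is a sum of terms whose moduli add up to at most $5\theta^2<u$. Floating-point numbers in $[1,2]$ are $2u$ apart, so this contribution is lost, whether it is added at once or term by term. By induction, the computed matrices are
$$G_j=G,\qquad H_j=H,\qquad1\le j<d.\tag{4.3}$$
They are positive definite. For $N=1$ they are also the correctly rounded results of each step of the recurrences, so accumulating each sum exactly before rounding it would change nothing.

### 4.2. Exact remaining steps

Suppose first that steps 4–7 are exact. By (4.1) and (4.2), step 5 retains the singular values $1$ and $\sigma$. Hence
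$$P_j=P:=R\operatorname{diag}(1,\sigma^{-1},0)L,\qquad P^2=P,\qquad z^TPy=\frac{4-\sigma}\sigma.$$
Inserting $P$ thus replaces the inner product $z^Ty=0$ by a very large number.

Consider the entries for which $i_1$, $i_d$, and exactly $w$ interior indices select small slices. There are $\binom{d-2}wN^{w+2}$ of them. They vanish in $X$, while in $\widehat X$ they equal $\theta g^{w+1}$, where $g=(4-\sigma)\theta/\sigma$. Summing their squares gives
$$\|X-\widehat X\|\ge N\theta g\,(1+Ng^2)^{d/2-1}.\tag{4.4}$$

The sequential variant has the same output. Indeed, up to signs, $W_1$ consists of the first two rows of $L$. The trailing block of $W_1^TW_1$ has the exactly representable entries $1$, $1+h$, and $(1+h)^2$. Each small slice contributes $\theta^2(2+h)^2zz^T$, which is again lost (the entry equal to $1$ receives a positive contribution). Hence $G_j=W_1^TW_1$ for all $j\ge2$, and step 6 gives $P_j=P$.

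### 4.3. Rounding errors in the remaining steps

We now show that, for the simultaneous variant, the other rounding errors cannot undo the growth. The EVDs, the product $L_jR_j$, its SVD, and the factors (1.1) are computed in a precision $v\le u$. The new slices $B_{j-1}T_j(i)A_j$, with $B_0=A_d=1$, are computed in precision $u$.

We assume that the routines are deterministic and that the EVD and SVD are normwise backward stable. That is, the computed eigenvalues or singular values are exact for a matrix at relative distance $O(v)$, and the computed vectors are within $O(v)$ of exact orthonormal vectors of that matrix. Constants in $O(\cdot)$ below depend only on the constants in this assumption. Let
$$\omega=\frac v{\sigma^2}+d\Big(\frac v{\sigma^{3/2}}+\frac u\sigma\Big)\tag{4.5}$$
be at most a sufficiently small constant. By (4.3), the same factors $A$ and $B$ are computed for every $j$.

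**The EVDs.** Let $Q\Lambda Q^T=G+\Delta$, where $\Lambda$ is computed, $Q$ is orthogonal, and $\Delta=O(v)$. Since $L^{-1}=R\Sigma^{-1}=O(1/\sigma)$, the matrix $I+L^{-T}\Delta L^{-1}$ equals $I+O(\omega)$. It has a Cholesky factorization $K^TK$ with $K=I+O(\omega)$ upper triangular. Moreover, $L^{-1}e_1=e_1$ gives $K_{11}^2=1+\Delta_{11}$, so $Ke_1=(1+O(v))e_1$.

As $G+\Delta=(KL)^T(KL)$, the factor $\widetilde L=\Lambda^{1/2}Q^T$ and its counterpart for $H$ have the form
$$\widetilde L=\Omega_1KL,\qquad\widetilde R=RK'^T\Omega_2^T,$$
where $\Omega_1,\Omega_2$ are orthogonal and $K'$ has the same properties as $K$.

**The SVD.** Let $U\widetilde\Sigma V^T=\widetilde L\widetilde R+\Delta'$, where $\widetilde\Sigma$ is computed, $U,V$ are orthogonal, and $\Delta'=O(v)$. Splitting $\Sigma=e_1e_1^T+\sigma\operatorname{diag}(0,1,1/16)$ and using $v\le\omega\sigma^2$, we get
$$\Omega_1^TU\widetilde\Sigma V^T\Omega_2=K\Sigma K'^T+O(v)=\Sigma+O(\omega\sigma).$$
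By Weyl's inequality, $\widetilde\Sigma=\Sigma+O(\omega\sigma)$, so rank two is again selected.

For the vectors we use the Davis–Kahan theorem [5]: if a simple eigenvalue of a symmetric matrix is at distance $\gamma$ from the others, a symmetric perturbation of norm $\xi\le\gamma/4$ moves its unit eigenvector by $O(\xi/\gamma)$, up to sign. We apply it to $\left[\begin{smallmatrix}0&\Sigma\\\Sigma&0\end{smallmatrix}\right]$, whose two largest eigenvalues have gaps of order $1$ and $\sigma$. This gives
$$\Omega_1^TUe_1,\ \Omega_2^TVe_1=e_1+O(\omega\sigma),\qquad\Omega_1^TUe_2,\ \Omega_2^TVe_2=e_2+O(\omega),$$
up to a common sign in each pair. These signs cancel in $\widehat X$.

**The factors.** Let $\widetilde A,\widetilde B$ be given exactly by (1.1) in terms of $\widetilde L,\widetilde R,U,\widetilde\Sigma,V$. The preceding estimates, with $L^{-1}=R\Sigma^{-1}$ and $R^{-1}=\Sigma^{-1}L$, yield
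$$\widetilde A=\begin{bmatrix}e_1+O(\omega)&\ \sigma^{-1/2}\big(Re_2+O(\omega)\big)\end{bmatrix},$$
$$\widetilde B^T=\begin{bmatrix}e_1+O(\omega)&\ \sigma^{-1/2}\big(L^Te_2+O(\omega)\big)\end{bmatrix}.$$
Also, $\widetilde B\widetilde A$ is the leading $2\times2$ block of
$$\widetilde\Sigma^{1/2}(\widetilde\Sigma-U^T\Delta'V)^{-1}\widetilde\Sigma^{1/2}=I+O(v/\sigma).$$
The inverse square roots of the computed eigenvalues are $O(1/\sigma)$. The computed factors therefore satisfy $A=\widetilde A+O(v/\sigma)$ and $B=\widetilde B+O(v/\sigma)$, and hence $BA=I+O(v\sigma^{-3/2})$.

**The new slices.** We have $\|A\|,\|B\|=O(\sigma^{-1/2})$, so forming an interior slice in precision $u$ adds an error $O(u\|T_j(i)\|/\sigma)$. An identity slice thus becomes $I+O(\omega/d)$, and any product of at most $d$ such slices is $I+O(\omega)$. By (4.2), the small slices of the first, interior, and last cores become
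$$\frac{\theta(2-h)}{\sqrt\sigma}\big(e_2^T+O(\omega)\big),\qquad g\big(e_2e_2^T+O(\omega)\big),\qquad\frac{\theta(2+h)}{\sqrt\sigma}\big(e_2+O(\omega)\big).$$

Take one of the entries considered in Subsection 4.2, and merge each run of identity slices into the next small slice. Its value in $\widehat X$ is $\theta g^{w+1}$ times a product of the form
$$\big(e_2^T+O(\omega)\big)\prod_{l=1}^w\big(e_2e_2^T+O(\omega)\big)\,\big(e_2+O(\omega)\big).$$
For small $\omega$, all entries of the $O(\omega)$ terms have modulus at most $0.01$. If a row vector $x$ satisfies $|x_1|\le|x_2|$, its product $x'$ with an interior factor satisfies $|x_2'|\ge0.98|x_2|$ and $|x_1'|\le0.02|x_2|\le|x_2'|$. The whole product therefore has modulus at least $0.98^{w+2}\ge0.96^{w+1}$. Hence (4.4) holds with $g$ replaced by $0.96g\ge3\theta/\sigma$.

### 4.4. Summary and discussion

Inserting $\theta^2>u/32$ in these bounds gives the following theorem.

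**Theorem 4.1.** *Under (4.1), let $X$ be the rank-three train of Subsection 4.1. It satisfies $1\le\|X\|\le2$, its interfaces have spectral norm at most $2$, and it is within $(2\sigma^2+3dNu)^{1/2}$ of a rank-one tensor. Let the Gram recurrences be evaluated with rounding to nearest, taking the slices in order. Then*
$$\|X-\widehat X\|\ge\frac{Nu}{11\sigma}\Big(1+\frac{Nu}{4\sigma^2}\Big)^{d/2-1}\tag{4.6}$$
*in each of the following cases.*

*(a) Either variant is used, and steps 4–7 are exact.*

*(b) The simultaneous variant is used, all steps are rounded as in Subsection 4.3, and $\omega\le c_0$. Here $\omega$ is defined in (4.5), and $c_0>0$ depends only on the backward stability constants of the $3\times3$ EVD and SVD.*

Bound (4.6) has the growth rate of $\Psi_d$ with $\eta=Nu/4$, which is the order of the standard error bound for a sum of $N$ terms. The failure cannot be blamed on ranks that are too small: the output has rank two, and $X$ is close to rank one.

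Table 4.1 evaluates (4.4) for case (a) in double precision, with $u=2^{-53}$, $\theta=2^{-28}$, and $N=1$. The tensors have size $4\times2\times\dots\times2\times4$, and each is within $10^{-7}$ of a rank-one tensor of norm 1. The values are proved lower bounds, not measurements.

*Table 4.1: Errors in double precision when steps 4–7 are exact.*

| Order $d$ | Tolerance $\varepsilon$ | $\sigma$ | Relative error exceeds |
|---|---|---|---|
| 2 | $10^{-15}$ | $2^{-48}$ | $10^{-2}$ |
| 4 | $10^{-12}$ | $2^{-40}$ | $10^{4}$ |
| 10 | $10^{-10}$ | $2^{-34}$ | $10^{13}$ |
| 20 | $10^{-8}$ | $2^{-28}$ | $10^{3}$ |

Case (b) covers an implementation entirely in one precision. Take $v=u$ and $C\sqrt u\le\sigma\le4C\sqrt u$, with $C\ge8$ a sufficiently large constant, so that the tolerance is at least $\sqrt u$. Then $\omega\le c_0$ for all $d$ up to a constant multiple of $u^{-1/4}$. For small enough $u$, bound (4.6) exceeds 1 at an order $d=O(\log(1/u))$, even with $N=1$. If instead the small factorizations use precision $v=u^2$, case (b) applies to every $\sigma$ in (4.1) above a constant multiple of $du$. Raising the precision of these steps alone therefore does not remove the growth.

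Finally, the matrices (4.3) are the exact Gram matrices of the train whose small slices are set to zero. For that train, the same projectors give an error of at most $\varepsilon$. A test that inspects only the computed Gram matrices cannot tell the two situations apart.

## 5. Conclusion

The $\sqrt u$ ceiling of the one-sided Gram approximation does not extend to Gram TT rounding, even for a product of two matrices. For well-scaled trains with normwise errors in the Gram recurrences, it is replaced by $\sqrt r\,\Psi_d(\sigma)$, which is optimal up to an absolute constant under (3.1). In this model, keeping the tolerance above $d\sqrt{r\eta/\log d}$ guarantees an error of at most $6\varepsilon$, and the dependence of this threshold on $d$ and $\eta$ cannot be improved. Exponential growth with the order also occurs in floating-point arithmetic.

These are worst-case results, and they do not say how often the growth arises in applications. The upper bound treats the small SVDs and the final products as exact. The lower bound with all steps rounded is proved only for the simultaneous variant, and we have not estimated its constant $c_0$.

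## References

[1] H. Al Daas, G. Ballard, and L. Manning, *Parallel tensor train rounding using Gram SVD*, in IEEE International Parallel and Distributed Processing Symposium, 2022, pp. 930–940.

[2] M. Baboulin, O. Kaya, T. Mary, and M. Robeyns, *Numerical stability of tree tensor network operations, and a stable rounding algorithm*, SIAM J. Matrix Anal. Appl., 2026; hal-04996127.

[3] M. Bachmayr and V. Kazeev, *Stability of low-rank tensor representations and structured multilevel preconditioning for elliptic PDEs*, Found. Comput. Math., 20 (2020), pp. 1175–1236.

[4] E. Carson, Y. Ma, and M. Shao, *Mixed precision thin SVD algorithms based on the Gram matrix*, arXiv:2603.11953, 2026.

[5] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation III*, SIAM J. Numer. Anal., 7 (1970), pp. 1–46.

[6] A. S. Deshpande, P. D. Mullen, A. A. Gorodetsky, J. C. Dolence, C. D. Meyer, J. M. Miller, and L. F. Roberts, *Multigroup thermal radiation transport with tensor trains*, arXiv:2602.00290, 2026.

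[7] L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2029–2054.

[8] S. Gugercin, D. C. Sorensen, and A. C. Antoulas, *A modified low-rank Smith method for large-scale Lyapunov equations*, Numer. Algorithms, 32 (2003), pp. 27–55.

[9] P. Läuchli, *Jordan-Elimination und Ausgleichung nach kleinsten Quadraten*, Numer. Math., 3 (1961), pp. 226–240.

[10] T. Mary, *Error analysis of the Gram low-rank approximation (and why it is not as unstable as one may think)*, version of April 20, 2024.

[11] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011), pp. 2295–2317.

[12] M. S. Tombs and I. Postlethwaite, *Truncated balanced realization of a stable non-minimal state-space system*, Internat. J. Control, 46 (1987), pp. 1319–1330.

[13] L.-H. Zhang and R.-C. Li, *Quality of approximate balanced truncation*, arXiv:2406.05665, 2024.
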